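\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Dimension-Free Approximate Minimax Theorem\\ for Trace-Form Couplings on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
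\maketitle

\begin{abstract}
Descent ascent methods for nonconvex-concave minimax problems on manifolds are designed to find stationary points, which may be far from optimal. We prove global guarantees for problems on the Stiefel manifold $\St(d,r)$ with coupling $\Tr(X^\top C(y)XN)$ and no nonsmooth term in $X$, a class that contains fair PCA. Suppose that $C(y)$ stays in the convex hull of $n$ symmetric matrices whose spectra have width at most $L$, and that $0\preceq N\preceq I$. Then the duality gap is at most $L\sqrt{24\ln n}$ for all $d$ and $r$. A deterministic rounding of the convex relaxation attains this bound with polynomially many exact matrix operations. For $N=I$, the best earlier bound known to us is of order $L\sqrt n$. The proof shows that every point in the convex hull of an isospectral manifold is the mean of a distribution on the manifold that is subgaussian with respect to the operator norm, with a dimension-free constant. For $N=I$ the result is optimal in two senses. The worst duality gap is $\Theta(L\min\{r,d-r,\sqrt{\ln n}\})$ for all $n\ge3$, and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm estimates the optimal value to within $cL\sqrt{\ln n}$, where $c>0$ is an absolute constant. The absence of a nonsmooth term is essential: a large $\ell_1$ penalty can raise the gap to order $L\sqrt n$.
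\end{abstract}

\section{Introduction}\label{sec:intro}

We study the global solution of the nonconvex-concave minimax problem
\begin{equation}\label{prob}
\min_{X\in\St(d,r)}\ \max_{y\in S}\ F(X,y):=\Tr\big(X^\top C(y)XN\big)-g(y).
\end{equation}
Here $\St(d,r)=\{X\in\R^{d\times r}\mid X^\top X=I_r\}$, the matrix $N\in\R^{r\times r}$ is fixed and symmetric, and $C$ maps $S$ into the space $\Sym^d$ of real symmetric $d\times d$ matrices. The \emph{spread} of a symmetric matrix $B$ is
\[
\omega(B):=\lambda_{\max}(B)-\lambda_{\min}(B).
\]
It is at most twice the operator norm $\|B\|$, and at most $\|B\|$ when $B$ is semidefinite. We write $\Lambda=\diag(\lambda_1\ge\dots\ge\lambda_d)$ for the matrix of eigenvalues of $N\oplus 0_{d-r}$. Thus $\omega(\Lambda)\le1$ whenever $0\preceq N\preceq I$. Our results use the following conditions.

\begin{assumption}\label{ass}
\textbf{(i)} The set $S$ is a nonempty compact convex subset of a Euclidean space, $C$ is continuous, $g:S\to\R$ is lower semicontinuous, and $F(X,\cdot)$ is concave for every $X\in\St(d,r)$.

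\textbf{(ii)} There are $n\ge2$ matrices $C_1,\dots,C_n\in\Sym^d$ and $L>0$ such that $\omega(C_i)\le L$ for all $i$ and $C(S)\subseteq\conv\{C_1,\dots,C_n\}$.
\end{assumption}

The matrices $C_i$ may be indefinite and need not commute. Two applications follow.

\begin{example}\label{ex:fpca}
\textbf{Fair PCA.} Let $\Sigma_1,\dots,\Sigma_n\succeq0$ be the covariance matrices of $n$ groups, and consider
\begin{equation}\label{fpca}
\min_{X\in\St(d,r)}\ \max_{1\le i\le n}\ \big\{b_i-\Tr(X^\top\Sigma_iX)\big\}.
\end{equation}
With $b_i=0$ this maximizes the smallest captured variance \cite{TSSMV}. With $b_i=\Tr\Sigma_i$ it minimizes the largest reconstruction error \cite{SVWZ}. If $b_i$ is the sum of the $r$ largest eigenvalues of $\Sigma_i$, it minimizes the largest loss relative to a group's own PCA \cite{STMSV}. Problem \eqref{fpca} is \eqref{prob} with $N=I_r$, $S$ the simplex $\Delta_n$, $C(y)=-\sum_iy_i\Sigma_i$, $g(y)=-b^\top y$ and $L=\max_i\|\Sigma_i\|$.
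\end{example}

\begin{example}
\textbf{Fair nested subspaces.} When the target dimension is not known in advance, one can score a whole chain of subspaces by averaging their projections \cite{SP}. Let $X_{[k]}$ consist of the first $k$ columns of $X$, and let $\alpha\in\Delta_r$. Then $\sum_k\alpha_kX_{[k]}X_{[k]}^\top=XNX^\top$, where $N$ is diagonal and $N_{jj}=\sum_{k\ge j}\alpha_k$. Maximizing the smallest score over $n$ groups is an instance of \eqref{prob} with $0\preceq N\preceq I$.
\end{example}

Work on minimax problems over manifolds has concentrated on stationarity. Huang and Gao \cite{HG} treat strongly concave couplings, Xu et al.\ \cite{XJLS} treat couplings that are linear in $y$, and Aybat, Hu and Deng \cite{AHD} give a retraction-free method. Xie and Li \cite{XL}, whose paper is our starting point, allow a concave coupling together with nonsmooth terms in both variables. Their MPGDA-PA method reaches an $\varepsilon$-game-stationary point in $\mathcal O(\varepsilon^{-3})$ outer iterations, and their first application is \eqref{fpca} with an $\ell_1$ penalty. In the smooth Euclidean setting, the deterministic oracle complexity of stationarity is now known \cite{PZL}. Such results do not bound the objective value at the point that is found. A global bound would normally come from duality, but Sion's theorem \cite{Sion} needs a convex domain. We ask how badly the minimax equality can fail for \eqref{prob}, and how close to optimal an efficient algorithm can get.

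The closest earlier work is that of Tantipongpipat et al.\ \cite{TSSMV}, who consider $N=I_r$. Building on Pataki's rank bound \cite{Pataki}, they show that the convex relaxation of \eqref{fpca} is exact for two groups and has a gap for three. For $n$ groups and no increase in rank, their iterative rounding \cite[Theorem~1.9]{TSSMV} has an additive error that sums up to $\sqrt{2n}+1$ singular values of an average of the data matrices. In terms of $n$ and the norms of the data, this is $\mathcal O(\sqrt n\max_i\|C_i\|)$. Other results measure the loss differently: by extra dimensions \cite{STMSV,TSSMV}, by approximation ratios \cite{SVWZ,TSSMV}, or by relative error in semidefinite rank reduction without an orthogonality constraint \cite{SYZ,Jain}. The order $\sqrt n$ is also the order of Spencer's discrepancy bound \cite{Spencer}, and it cannot be improved by methods that round within a fixed eigenbasis, such as the decomposition in \cite{WK}; see Section~\ref{sec:sparse}. On the other hand, if the relaxed solution is a multiple of the identity, a uniformly random subspace does much better, by concentration of measure \cite{Meckes}. The difficulty is to obtain such concentration around an \emph{arbitrary} relaxed solution.

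We make three contributions. First, let $\mathcal O_\Lambda$ be the manifold of symmetric matrices with the spectrum of $\Lambda$. For every $Z\in\conv\mathcal O_\Lambda$ we construct a random $Q\in\mathcal O_\Lambda$ such that
\begin{equation}\label{subg}
\E Q=Z,\qquad \E\exp\ip{B}{Q-Z}\le\exp\big(6\,\omega(\Lambda)^2\omega(B)^2\big)\quad\text{for all }B\in\Sym^d .
\end{equation}
The bound involves neither the dimension nor the Frobenius norm of $B$ (Theorem~\ref{thm:flag}). Second, under Assumption~\ref{ass} we prove the approximate minimax theorem
\begin{equation}\label{main}
0\le\min_X\max_yF(X,y)-\max_y\min_XF(X,y)\le\omega(\Lambda)L\sqrt{24\ln n},
\end{equation}
and we give a deterministic rounding of the convex relaxation that achieves it in exact arithmetic (Theorem~\ref{thm:main}). Under Assumption~\ref{ass}(i) alone, an entropy integral replaces $L\sqrt{\ln n}$, up to an absolute constant. Third, for $N=I_r$ we show that the order $\sqrt{\ln n}$ is optimal. It is the true size of the worst duality gap when $n\ge3$ and $r,\,d-r\ge\sqrt{\ln n}$ (Theorem~\ref{thm:gap}), and no polynomial-time algorithm has a worst-case error of smaller order unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). Our upper bounds do not cover the $\ell_1$ term of \cite{XL}, and Proposition~\ref{prop:sparse} shows that they are false in its presence.

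Section~\ref{sec:prelim} collects standard facts, and Section~\ref{sec:dual} relates the duality gap to a rounding problem. Section~\ref{sec:grass} presents the rounding algorithm for Grassmann manifolds. Section~\ref{sec:flag} extends it to all isospectral manifolds and proves \eqref{main}. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

For matrices, $\ip AB=\Tr(A^\top B)$, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. A projection is always orthogonal. We put $t_+=\max\{t,0\}$. By a \emph{matrix operation} we mean an exact eigendecomposition, product, inverse or determinant of matrices of order at most $d$, or a scalar operation, including $\exp$, $\ln$ and square roots. The cost of our rounding algorithms is counted in matrix operations.

\subsection{Isospectral manifolds}

As $X$ ranges over $\St(d,r)$, the matrix $XNX^\top$ ranges over the flag manifold
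\[
\mathcal O_\Lambda:=\{U\Lambda U^\top\mid U\in\St(d,d)\},
\]
and a suitable $X$ is recovered from $Q\in\mathcal O_\Lambda$ by eigendecomposition. Let $\mathcal K_\Lambda:=\conv\mathcal O_\Lambda$. For $z\in\R^d$ put $\varphi_z(t):=\sum_j(z_j-t)_+$. The following description is classical; see \cite{MOA}.

\begin{proposition}\label{prop:major}
Let $Z\in\Sym^d$ have eigenvalues $z_1\ge\dots\ge z_d$ and trace $\Tr\Lambda$. The following are equivalent:
\textup{(a)} $Z\in\mathcal K_\Lambda$;
\textup{(b)} $\sum_{j\le k}z_j\le\sum_{j\le k}\lambda_j$ for all $k$;
\textup{(c)} $\varphi_z\le\varphi_\lambda$ on $\R$.
\end{proposition}

For $N=I_r$, the set $\mathcal O_\Lambda$ is the Grassmann manifold of projections of rank $r$, and $\mathcal K_\Lambda=\{Z\mid0\preceq Z\preceq I,\ \Tr Z=r\}$.

\subsection{Probabilistic estimates}

If $\gamma$ is a standard Gaussian vector and $0\preceq M\prec\frac12I$, then
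\begin{equation}\label{gauss}
\E\exp(\gamma^\top M\gamma+2b^\top\gamma)=\det(I-2M)^{-1/2}\exp\big(2b^\top(I-2M)^{-1}b\big).
\end{equation}
We also use three standard estimates, for which we refer to \cite{Vershynin}.

\begin{proposition}\label{prop:tools}
\textup{(a)} The unit ball and the unit sphere of a $D$-dimensional normed space each contain a $t$-net with at most $(1+2/t)^D$ points.

\textup{(b)} If $G$ is a standard Gaussian element of $(\Sym^d,\|\cdot\|_F)$, then $\Pr(\|G\|>3\sqrt d)\le e^{-d/2}$.

\textup{(c) (Dudley)} Let $(\xi_y)_{y\in S}$ be a centered process with continuous paths, and let $\rho$ be a pseudometric on $S$ such that $\E e^{t(\xi_y-\xi_{y'})}\le e^{t^2\rho(y,y')^2}$ for all $y,y'$ and all real $t$. Then $\E\sup_y\xi_y\le K\int_0^\infty\sqrt{\ln\mathcal N(S,\rho,t)}\,dt$, where $\mathcal N$ is the covering number and $K$ is an absolute constant.
\end{proposition}

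\section{Duality Gap and Convex Relaxation}\label{sec:dual}

Stationarity gives no useful bound on the value of \eqref{prob}. For instance, let $N=I_r$, let $g=0$, and let $C(y)$ be a constant projection of rank $r$. A basis of its range is a stationary point, and it misses the optimal value by $\min\{r,d-r\}$. We therefore work with the following quantities.

\begin{definition}
The \emph{primal} and \emph{dual values} of \eqref{prob} are $v_P:=\min_X\max_yF(X,y)$ and $v_D:=\max_y\min_XF(X,y)$, and $v_P-v_D\ge0$ is the \emph{duality gap}. The \emph{value function} is
\[
\Phi(Z):=\max_{y\in S}\ \{\ip{C(y)}{Z}-g(y)\},\qquad Z\in\Sym^d .
\]
\end{definition}

Thus $\max_yF(X,y)=\Phi(XNX^\top)$ and $v_P=\min_{\mathcal O_\Lambda}\Phi$. The next proposition reduces the duality gap to a question about rounding.

\begin{proposition}\label{prop:relax}
Under Assumption~\ref{ass}\textup{(i)}, we have $v_D=\min_{\mathcal K_\Lambda}\Phi$, and
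\[
\Phi(Q)\le\Phi(Z)+\max_{y\in S}\ip{C(y)}{Q-Z}\qquad\text{for all }Q,Z\in\Sym^d .
\]
Under Assumption~\ref{ass}\textup{(ii)}, the last maximum is at most $\max_i\ip{C_i}{Q-Z}$.
\end{proposition}

\begin{proof}
The function $\ip{C(y)}Z-g(y)$ is affine in $Z$, so its minima over $\mathcal O_\Lambda$ and $\mathcal K_\Lambda$ agree. For $Z\in\mathcal K_\Lambda$ it is a convex combination of functions $F(X,\cdot)$, hence concave and upper semicontinuous in $y$. Sion's theorem on $\mathcal K_\Lambda\times S$ gives the first claim. The other two follow from the definition of $\Phi$.
\end{proof}

Minimizing $\Phi$ over $\mathcal K_\Lambda$ is a convex problem. For \eqref{fpca} it is a semidefinite program, which can be solved to any accuracy in polynomial time.

\section{The Proposed Rounding Algorithm on Grassmann Manifolds}\label{sec:grass}

This section rounds a matrix $0\preceq Y\preceq I$ with integer trace to a projection. Let $\fr(Y)$ be the matrix obtained from $Y$ by replacing every eigenvalue equal to $1$ by $0$. Its trace is again an integer. Suppose that
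\[
W=\fr(Y)=\sum_{j=1}^mw_ju_ju_j^\top\neq0,
\]
where $0<w_j<1$ and the $u_j$ are orthonormal. Let $\eta\in(0,1]$ solve
\begin{equation}\label{eta}
\sum_{j=1}^m\frac{\eta w_j}{1-(1-\eta)w_j}=1 .
\end{equation}
The left side increases continuously from $0$ at $\eta=0$ to $\Tr W\ge1$ at $\eta=1$, so there is exactly one solution. For a sign vector $\epsilon\in\{\pm1\}^m$ define
\begin{equation}\label{step}
x:=\sum_{j=1}^m\epsilon_j\sqrt{w_j}\,u_j,\qquad W^+:=(1-\eta)W+\eta\,xx^\top .
\end{equation}
The rank-one rounding method on the Grassmann manifold, ROR-G, repeats this update.

\begin{algorithm}[ht]
\caption{ROR-G}\label{alg:G}
\begin{algorithmic}[1]
\REQUIRE $Y\in\Sym^d$ with $0\preceq Y\preceq I$ and integer trace.
\WHILE{$W:=\fr(Y)\ne0$}
\STATE Compute $\eta$ from \eqref{eta}.
\STATE Choose $\epsilon$, either uniformly at random or by the greedy rule of Proposition~\ref{prop:moves}.
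\STATE Form $W^+$ by \eqref{step} and set $Y\leftarrow Y+W^+-W$.
\ENDWHILE
\STATE \textbf{return} $P:=Y$.
\end{algorithmic}
\end{algorithm}

Two remarks are in order. First, \eqref{eta} is a secular equation \cite{Golub}. With $q_j=\sqrt{w_j/(1-w_j)}$, the number $1/\eta$ is the largest eigenvalue of $qq^\top-\diag(q_j^2)$. Second, if $\Tr W=1$, then $\eta=1$ and \eqref{step} is the rank-one rounding of Nemirovski, Roos and Terlaky \cite{NRT}. For larger traces, $\eta$ is chosen so that one eigenvalue lands exactly at $1$ while the bound on all the others contracts. This contraction is what pays for the variance.

\begin{lemma}\label{lem:step}
For every $\epsilon$, the matrix $W^+$ satisfies $0\preceq W^+\preceq I$ and $\Tr W^+=\Tr W$, and its range lies in that of $W$. Moreover,
\[
\eta\Tr W\le1,\qquad \Tr\fr(W^+)=\Tr W-1,\qquad \|\fr(W^+)\|\le(1-\eta)\|W\| .
\]
For uniformly random $\epsilon$, we have $\E W^+=W$.
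\end{lemma}

\begin{proof}
We have $\|x\|^2=\Tr W$ and $\E xx^\top=W$, and $x$ lies in the range of $W$. This gives the claims on the trace, the mean and the range. The denominators in \eqref{eta} are at most $1$, so $\eta\Tr W\le1$.

Put $A=I-(1-\eta)W\succ0$. Since $\epsilon_j^2=1$, equation \eqref{eta} says that $a:=\sqrt\eta\,A^{-1/2}x$ is a unit vector. Hence
\[
I-W^+=A^{1/2}(I-aa^\top)A^{1/2}
\]
is positive semidefinite and singular, so the largest eigenvalue of $W^+$ is $1$. By interlacing for rank-one updates, all its other eigenvalues are at most $(1-\eta)\|W\|<1$.
\end{proof}

The next lemma bounds the exponential moment of one update. It is stated in a form that allows derandomization by pessimistic estimators \cite{Raghavan}.

\begin{lemma}\label{lem:mgf}
Let $B\in\Sym^d$ and $\delta:=\eta\|W\|$. There are functions $\phi_j(\epsilon_1,\dots,\epsilon_j)$, $0\le j\le m$, each computable by polynomially many matrix operations, such that
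\[
\phi_0\le e^{3\delta\,\omega(B)^2},\qquad \frac12\sum_{\epsilon_j=\pm1}\phi_j\le\phi_{j-1},\qquad \phi_m\ge e^{\ip B{W^+-W}} .
\]
In particular, $\E e^{\ip B{W^+-W}}\le e^{3\delta\,\omega(B)^2}$ for uniformly random signs.
\end{lemma}

\begin{proof}
Write $\omega=\omega(B)$. Since $\Tr(W^+-W)=0$, we may shift $B$ by a multiple of $I$ and assume $0\preceq B\preceq\omega I$. Define $M\in\Sym^m$ by $M_{jl}=\eta\sqrt{w_jw_l}\,u_j^\top Bu_l$. Then $M\succeq0$ and $\ip B{W^+-W}=\epsilon^\top M\epsilon-\Tr M$. Because $\eta\|x\|^2=\eta\Tr W\le1$, we also have
\[
\|M\|\le\delta\omega,\qquad \Tr M\le\omega,\qquad \epsilon^\top M\epsilon=\eta\,x^\top Bx\le\omega .
\]
If $\delta\omega\ge1/3$, then $\omega\le3\delta\omega^2$, and the constant functions $\phi_j=e^\omega$ have all the required properties.

Suppose that $\delta\omega<1/3$. Let $v=(\epsilon_1,\dots,\epsilon_j,\gamma_{j+1},\dots,\gamma_m)$ with independent standard Gaussian $\gamma_l$, and put
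\[
\phi_j:=\E_\gamma\exp(v^\top Mv-\Tr M).
\]
Formula \eqref{gauss} evaluates $\phi_j$, and $\phi_m=e^{\ip B{W^+-W}}$. If $\zeta$ is a centered Gaussian vector with covariance $2M$, then $e^{v^\top Mv}=\E_\zeta e^{\zeta^\top v}$. Therefore
\[
\phi_j=e^{-\Tr M}\,\E_\zeta\exp\Big(\sum_{l\le j}\zeta_l\epsilon_l+\frac12\sum_{l>j}\zeta_l^2\Big),
\]
and the averaging inequality follows from $\cosh t\le e^{t^2/2}$. Finally, $-\frac12\ln(1-2t)-t\le t^2/(1-2t)\le3t^2$ for $0\le t\le1/3$. Applying this to the eigenvalues of $M$ gives
\[
\ln\phi_0=-\tfrac12\ln\det(I-2M)-\Tr M\le3\Tr M^2\le3\|M\|\Tr M\le3\delta\omega^2 .\qedhere
\]
\end{proof}

Both of our algorithms consist of scaled updates of this kind. A \emph{move} adds $\beta(W^+-W)$ to the current matrix. Here $\beta>0$, the matrix $W$ has integer trace and nonzero eigenvalues in $(0,1)$, and $W^+$ is given by \eqref{eta} and \eqref{step}. The data $\beta$, $W$ and $u_j$ may depend on the signs of earlier moves. The \emph{cost} of the move is $\beta^2\eta\|W\|$.

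\begin{proposition}\label{prop:moves}
Suppose that a procedure takes $Z$ to $Q$ by a bounded number of moves, and that their total cost is at most $V>0$ for every choice of signs.

\textup{(a)} With independent uniform signs, $\E Q=Z$ and $\E e^{\ip B{Q-Z}}\le e^{3V\omega(B)^2}$ for all $B\in\Sym^d$.

\textup{(b)} Let $n\ge2$ and $\omega(C_i)\le L$ for $i=1,\dots,n$. A deterministic greedy rule, using polynomially many matrix operations per move, selects signs for which
\[
\max_i\ip{C_i}{Q-Z}\le L\sqrt{12V\ln n}.
\]
\end{proposition}

\begin{proof}
Let $Z_s$ be the matrix after $s$ moves and $V_s$ the cost so far. With random signs, $Z_s$ is a martingale by Lemma~\ref{lem:step}. Lemma~\ref{lem:mgf}, applied to $\beta B$, shows that $\exp(\ip B{Z_s-Z}-3V_s\,\omega(B)^2)$ is a supermartingale. This proves (a).

For (b), put $\theta=\sqrt{\ln n/(3VL^2)}$ and $\pi_i^s=\exp(\theta\ip{C_i}{Z_s-Z})$. For the next move, let $\phi_j^{(i)}$ be the functions of Lemma~\ref{lem:mgf} for $B=\theta\beta C_i$. The greedy rule chooses $\epsilon_1,\dots,\epsilon_m$ in turn, each $\epsilon_j$ minimizing $\sum_i\pi_i^s\phi_j^{(i)}$. By the averaging inequality, this sum does not increase with $j$. Hence
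\[
\sum_i\pi_i^{s+1}\le e^{3\theta^2L^2(V_{s+1}-V_s)}\sum_i\pi_i^s .
\]
At the end, the sum is at most $ne^{3\theta^2L^2V}=n^2$. Thus $\ip{C_i}{Q-Z}\le2\theta^{-1}\ln n=L\sqrt{12V\ln n}$.
\end{proof}

It remains to bound the total cost of Algorithm~\ref{alg:G}.

\begin{theorem}\label{thm:grass}
Let $0\preceq Y\preceq I$ have integer trace $r$. For every choice of signs, ROR-G stops after at most $r$ moves, of total cost at most $1$. Its output $P$ is a projection of rank $r$, and the range of $P-Y$ lies in that of $\fr(Y)$. With random signs,
\[
\E P=Y,\qquad \E e^{\ip B{P-Y}}\le e^{3\omega(B)^2}\quad\text{for all }B\in\Sym^d .
\]
With greedy signs for $n\ge2$ matrices $C_i$ of spread at most $L$, we have $\max_i\ip{C_i}{P-Y}\le L\sqrt{12\ln n}$.
\end{theorem}

\begin{proof}
Let $W_s$ and $\eta_s$ be the quantities in the $s$-th iteration. The current matrix is the sum of $W_s$ and a projection whose range is orthogonal to that of $W_s$. By Lemma~\ref{lem:step}, the update therefore preserves $0\preceq Y\preceq I$ and the trace, and $W_{s+1}=\fr(W_s^+)$ has trace $\Tr W_s-1$. So the algorithm stops after at most $r$ moves, at a projection of rank $r$. All changes take place in the range of $W_0$. Every move has $\beta=1$, and the costs telescope:
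\[
\sum_s\eta_s\|W_s\|\le\sum_s\big(\|W_s\|-\|W_{s+1}\|\big)\le\|W_0\|\le1 .
\]
Now apply Proposition~\ref{prop:moves} with $V=1$.
\end{proof}

With random signs, the algorithm never looks at the matrices $C_i$. In this respect it resembles the Gram--Schmidt walk \cite{BDGL}, which solves discrepancy problems by sampling from a subgaussian distribution on a cube.

\section{The Proposed Rounding Algorithm on Flag Manifolds}\label{sec:flag}

We now treat an arbitrary spectrum $\Lambda$. The plan is to make one inequality in Proposition~\ref{prop:major}(b) tight by a single call to ROR-G. The problem then splits into two blocks, each with at most half the spread. The splitting step is a matrix version of the tangent-line construction that Chacon and Walsh \cite{CW} introduced for the Skorokhod embedding problem.

Let $Z\in\mathcal K_\Lambda$ have eigenvalues $z_1\ge\dots\ge z_d$, and let $\omega(\Lambda)>0$. Define
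\begin{equation}\label{tangent}
k:=\#\Big\{j\ \Big|\ \lambda_j>\frac{\lambda_1+\lambda_d}2\Big\},\qquad T(t):=\sum_{j\le k}(\lambda_j-t),\qquad J:=\{t\mid T(t)>\varphi_z(t)\}.
\end{equation}
Then $1\le k<d$ and $T\le\varphi_\lambda$. Since $T-\varphi_z$ is concave, $J$ is an open interval. For $t\ge\lambda_1$ we have $T(t)\le0\le\varphi_z(t)$, and for $t\le\lambda_d$ we have $T(t)\le\varphi_\lambda(t)=\sum_j(z_j-t)\le\varphi_z(t)$. Hence $J\subseteq(\lambda_d,\lambda_1)$. If $J=(a,b)$ is not empty, we apply a clipping function to the eigenvalues of $Z$ and set
\begin{equation}\label{clip}
Y:=\psi(Z),\qquad \psi(t):=\frac{(t-a)_+-(t-b)_+}{b-a}.
\end{equation}
Then $0\preceq Y\preceq I$. Its trace is an integer, because
\[
\Tr Y=\frac{\varphi_z(a)-\varphi_z(b)}{b-a}=\frac{T(a)-T(b)}{b-a}=k .
\]
So $Y$ is a valid input for ROR-G. The resulting method, ROR-F, is Algorithm~\ref{alg:F}.

\begin{algorithm}[ht]
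\caption{ROR-F}\label{alg:F}
\begin{algorithmic}[1]
\REQUIRE $\Lambda=\diag(\lambda_1\ge\dots\ge\lambda_d)$ and $Z\in\mathcal K_\Lambda$.
\STATE If $\omega(\Lambda)=0$, \textbf{return} $Z$.
\STATE Compute $k$ and $J$ from \eqref{tangent}. If $J=\emptyset$, set $Z'=Z$.
\STATE If $J=(a,b)\ne\emptyset$, round $Y$ from \eqref{clip} to $P$ by ROR-G, and set $Z'=Z+(b-a)(P-Y)$.
\STATE Write $Z'=U_1Z_1U_1^\top+U_2Z_2U_2^\top$, where $[U_1\ U_2]$ is orthogonal and the diagonal matrices $Z_1$ and $Z_2$ hold the $k$ largest and the $d-k$ smallest eigenvalues of $Z'$.
\STATE Let $\Lambda_1=\diag(\lambda_1,\dots,\lambda_k)$ and $\Lambda_2=\diag(\lambda_{k+1},\dots,\lambda_d)$. Apply ROR-F to $(\Lambda_1,Z_1)$ and then to $(\Lambda_2,Z_2)$, obtaining $Q_1$ and $Q_2$.
\STATE \textbf{return} $Q:=U_1Q_1U_1^\top+U_2Q_2U_2^\top$.
\end{algorithmic}
\end{algorithm}

Every update inside ROR-G is a move on the original $d\times d$ matrix, with $\beta=b-a$ and with $W$ embedded through the bases $U_1,U_2$ of the enclosing calls. The greedy rule is applied to this single sequence of moves. The endpoints of $J$ are found by scanning the breakpoints of $\varphi_z$. The following lemma shows that the recursive calls are legitimate.

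\begin{lemma}\label{lem:split}
For every choice of signs, $Z_1\in\mathcal K_{\Lambda_1}$ and $Z_2\in\mathcal K_{\Lambda_2}$.
\end{lemma}

\begin{proof}
Let $z'_1\ge\dots\ge z'_d$ be the eigenvalues of $Z'$. We claim that
\begin{equation}\label{claim}
\Tr Z'=\Tr Z,\qquad \varphi_{z'}=\max\{\varphi_z,T\}.
\end{equation}
This is clear if $J=\emptyset$. Otherwise, let $H$ be the span of the eigenvectors of $Z$ with eigenvalues in $(a,b)$. This is the range of $\fr(Y)$, and $Z=aI+(b-a)Y$ on $H$. By Theorem~\ref{thm:grass}, we have $Z'=Z$ on $H^\perp$, while on $H$ the matrix $Z'=aI+(b-a)P$ has only the eigenvalues $a$ and $b$. The trace on $H$ is unchanged. It follows that $\varphi_{z'}=\varphi_z$ outside $(a,b)$. On $[a,b]$, the function $\varphi_{z'}$ is affine and agrees with $T$ at both endpoints. This proves \eqref{claim}.

By \eqref{claim}, $\varphi_{z'}\le\varphi_\lambda$, so $Z'\in\mathcal K_\Lambda$. The inequality $T\le\varphi_{z'}$ at $t=z'_k$ reads $\sum_{j\le k}\lambda_j\le\sum_{j\le k}z'_j$. Hence the $k$-th inequality of Proposition~\ref{prop:major}(b) is an equality for $Z'$. The inequalities with smaller index now give $Z_1\in\mathcal K_{\Lambda_1}$. Subtracting the equality from those with larger index gives $Z_2\in\mathcal K_{\Lambda_2}$.
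\end{proof}

\begin{theorem}\label{thm:flag}
For every $\Lambda$ and every $Z\in\mathcal K_\Lambda$, ROR-F makes at most $d^2$ moves and returns $Q\in\mathcal O_\Lambda$. With random signs, $Q$ satisfies \eqref{subg}. With greedy signs for $n\ge2$ matrices $C_i$ of spread at most $L$,
\[
\max_i\ip{C_i}{Q-Z}\le\omega(\Lambda)L\sqrt{24\ln n}.
\]
\end{theorem}

\begin{proof}
If $\omega(\Lambda)=0$, then $Q=Z=\Lambda$ and there is nothing to prove. In general, Lemma~\ref{lem:split} and induction on $d$ give $Q\in\mathcal O_\Lambda$. At most $d-1$ calls split their block, and each makes fewer than $d$ moves.

We show by induction that the total cost is at most $2\omega(\Lambda)^2$. By Theorem~\ref{thm:grass}, the moves in line~3 cost at most $(b-a)^2\le\omega(\Lambda)^2$. By the choice of $k$, both $\omega(\Lambda_1)$ and $\omega(\Lambda_2)$ are at most $\omega(\Lambda)/2$. The total is therefore at most
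\[
\omega(\Lambda)^2+2\cdot2\big(\omega(\Lambda)/2\big)^2=2\omega(\Lambda)^2 .
\]
Now apply Proposition~\ref{prop:moves} with $V=2\omega(\Lambda)^2$.
\end{proof}

We can now prove the approximate minimax theorem.

\begin{theorem}\label{thm:main}
\textup{(a)} Let Assumption~\ref{ass} hold, and let $Z\in\mathcal K_\Lambda$ satisfy $\Phi(Z)\le v_D+\varepsilon$ for some $\varepsilon\ge0$. From $Z$ and $C_1,\dots,C_n$, a deterministic algorithm computes, with $\mathrm{poly}(d,n)$ matrix operations, a point $X\in\St(d,r)$ such that
\[
\max_{y\in S}F(X,y)\le v_D+\varepsilon+\omega(\Lambda)L\sqrt{24\ln n}.
\]
In particular, \eqref{main} holds. If $N=I_r$, the last term can be replaced by $L\sqrt{12\ln n}$.

\textup{(b)} Let only Assumption~\ref{ass}\textup{(i)} hold, and put $\rho(y,y')=\omega(C(y)-C(y'))$. Then, for an absolute constant $K'$,
\[
v_P-v_D\le K'\omega(\Lambda)\int_0^\infty\sqrt{\ln\mathcal N(S,\rho,t)}\,dt .
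\]
\end{theorem}

\begin{proof}
For (a), run ROR-F with greedy signs, or ROR-G if $N=I_r$, and write the output as $XNX^\top$. Proposition~\ref{prop:relax} and Theorems~\ref{thm:grass} and~\ref{thm:flag} give the bound. Taking $\varepsilon=0$ gives \eqref{main}.

For (b), apply ROR-F with random signs to a minimizer $Z$ of $\Phi$ on $\mathcal K_\Lambda$, and put $\xi_y=\ip{C(y)}{Q-Z}$. By \eqref{subg}, this process satisfies the hypothesis of Proposition~\ref{prop:tools}(c) for the pseudometric $\sqrt6\,\omega(\Lambda)\rho$. By Proposition~\ref{prop:relax}, $v_P\le\E\Phi(Q)\le v_D+\E\sup_y\xi_y$.
\end{proof}

Since $v_D\le v_P$, the point $X$ in part (a) is globally optimal up to the stated error. For all three objectives in Example~\ref{ex:fpca}, the rounding loses at most $\sqrt{12\ln n}\,\max_i\|\Sigma_i\|$ and uses exactly $r$ components. Couplings that are linear in $X$ can be handled as well.

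\begin{corollary}
Replace the objective in \eqref{prob} by $\ip{A(y)}X-g(y)$, and let Assumption~\ref{ass}\textup{(i)} hold with $A$ in place of $C$. Suppose that $A(S)\subseteq\conv\{A_1,\dots,A_n\}\subset\R^{d\times r}$, where $n\ge2$ and $\|A_i\|\le L$. Then the duality gap is at most $(2+14\sqrt{\ln n})L$.
\end{corollary}

\begin{proof}
The convex hull of $\St(d,r)$ is the unit ball of the operator norm. As in Proposition~\ref{prop:relax}, it suffices to round a matrix $Z$ in this ball. Take a singular value decomposition $Z=UDV^\top$ with $U\in\St(d,r)$ and $V\in\St(r,r)$. Put $Y=(I+D)/2$ and $Y'=(\lfloor\Tr Y\rfloor/\Tr Y)\,Y$, so that $\|Y-Y'\|_*\le1$. Let $B_i$ be the symmetric part of $U^\top A_iV$. Then $\|B_i\|\le L$ and $\omega(B_i)\le2L$. Round $Y'$ to $P$ by Theorem~\ref{thm:grass} with the matrices $B_i$, and set $X=U(2P-I)V^\top\in\St(d,r)$. Then
\[
\ip{A_i}{X-Z}=2\ip{B_i}{P-Y'}+2\ip{B_i}{Y'-Y}\le4L\sqrt{12\ln n}+2L .\qedhere
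\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $N=I_r$, $S=\Delta_n$, $C(y)=\sum_iy_iC_i$ and $g=0$. Thus $v_P=\min_P\max_i\ip{C_i}P$, where $P$ ranges over projections of rank $r$.

\subsection{The size of the duality gap}

Let $\Gamma(d,r,n)$ be the supremum of $v_P-v_D$ over all $C_1,\dots,C_n\in\Sym^d$ of spread at most $1$.

\begin{theorem}\label{thm:gap}
For all $1\le r<d$ and $n\ge3$,
\[
\tfrac1{18}\min\{r,\,d-r,\,\sqrt{\ln n}\}\le\Gamma(d,r,n)\le\min\{r,\,d-r,\,\sqrt{12\ln n}\}.
\]
The lower bound holds already for fair PCA with $b=0$ and $0\preceq\Sigma_i\preceq I$.
\end{theorem}

\begin{proof}
Let $P,Z\in\mathcal K_\Lambda$, and shift $C_i$ so that $0\preceq C_i\preceq I$. Then $\ip{C_i}{P-Z}$ is at most $\Tr P=r$, and also at most $\Tr(I-Z)=d-r$. Together with Theorem~\ref{thm:main}, this proves the upper bound.

For the lower bound, put
\[
m=\min\big\{r,\ d-r,\ \max\{1,\lfloor\sqrt{(\ln n)/5}\rfloor\}\big\}.
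\]
We first find a family $\mathcal B$ of at most $n$ traceless matrices in $\Sym^{2m}$, each of norm at most $1$, such that
\begin{equation}\label{family}
\max_{B\in\mathcal B}\ip B{\tilde P}\ge m/2\qquad\text{for every projection $\tilde P\in\Sym^{2m}$ of rank $m$.}
\end{equation}
If $m=1$, take the three matrices $\left(\begin{smallmatrix}\cos\alpha&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{smallmatrix}\right)$ with $\alpha\in\{0,2\pi/3,4\pi/3\}$. For the projection onto $(\cos\vartheta,\sin\vartheta)$, the inner products are $\cos(\alpha-2\vartheta)$, and one of them is at least $1/2$. If $m\ge2$, take a $\frac12$-net of the traceless matrices of norm at most $1$. It has at most $5^{3m^2}\le n$ points. The matrix $R=2\tilde P-I$ is traceless and has norm $1$, so $\|B-R\|\le\frac12$ for some $B\in\mathcal B$. Then
\[
\ip B{\tilde P}=\tfrac12\ip BR\ge\tfrac12\big(\|R\|_F^2-\tfrac12\|R\|_*\big)=m/2 .
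\]

Next we pad to dimension $d$. Let $s=r-m$ and $s'=d-r-m$, and for $B\in\mathcal B$ put $\hat B=(-I_s)\oplus B\oplus I_{s'}$. The matrix $Z=I_s\oplus\frac12I_{2m}\oplus0$ lies in $\mathcal K_\Lambda$, and $\ip{\hat B}Z=-s$ for every $B$.

Let $P$ be any projection of rank $r$. Its range contains an $m$-dimensional subspace orthogonal to the first block. Let $P_1$ project onto this subspace. Then $P-P_1$ is a projection of rank $s$, and $\hat B\succeq-I$, so
\[
\ip{\hat B}P\ge\ip{\hat B}{P_1}-s .
\]
The kernel of $P_1$ contains an $m$-dimensional subspace of the middle block. Let $\tilde P$ project onto its orthogonal complement in that block, and put $P_2=0\oplus\tilde P\oplus I_{s'}$. Then $P_2-P_1$ is a projection of rank $s'$, and $\hat B\preceq I$, so
\[
\ip{\hat B}{P_1}\ge\ip{\hat B}{P_2}-s'=\ip B{\tilde P}.
\]
Since $\tilde P$ does not depend on $B$, \eqref{family} gives $\max_B\ip{\hat B}P\ge m/2-s$.

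Take the $C_i$ to be the matrices $\hat B/2$, repeated if necessary. They have spread at most $1$, and $v_P-v_D\ge m/4$. Because $\max\{1,\lfloor t\rfloor\}\ge t/2$ and $4\sqrt{20}<18$, this is the stated bound. The choice $\Sigma_i=\frac12I-C_i$ gives a fair PCA instance with the same gap.
\end{proof}

\subsection{Computational hardness}

By Theorem~\ref{thm:main}, a semidefinite program estimates the optimal value of fair PCA with $\|\Sigma_i\|\le1$ to within $\mathcal O(\sqrt{\ln n})$. We show that no efficient method does better by more than a constant factor. The conclusion parallels the hardness of discrepancy minimization proved by Charikar, Newman and Nikolov \cite{CNN}.

We use the following consequence of H{\aa}stad's inapproximability results \cite{Hastad}. There is a constant $\gamma_0>0$ such that, given a graph with $p$ vertices and an integer $1\le m<p$, it is NP-hard to distinguish graphs that have a vertex cover of size $m$ from graphs in which every vertex cover has size at least $m+\gamma_0p$. We also need a standard property of Gaussian polytopes that goes back to Gluskin \cite{Gluskin}, and we include its short proof.

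\begin{lemma}\label{lem:gluskin}
Let $G_1,\dots,G_{d^3}$ be independent standard Gaussian elements of $\Sym^d$. With probability tending to $1$ as $d\to\infty$, we have $\|G_i\|\le3\sqrt d$ for all $i$, and
\[
\max_i\ip{G_i}A\ge\tfrac12\sqrt{\ln d}\,\|A\|_F\qquad\text{for all }A\in\Sym^d .
\]
\end{lemma}

\begin{proof}
The norm bound follows from Proposition~\ref{prop:tools}(b), and it gives $\|G_i\|_F\le3d$. For fixed $A$ with $\|A\|_F=1$ and large $d$, we have $\Pr(\ip{G_i}A\ge\sqrt{\ln d})\ge d^{-2/3}$. So the probability that no index $i$ satisfies this inequality is at most $\exp(-d^{7/3})$. Take a union bound over a $(6d)^{-1}$-net of the Frobenius unit sphere, which has at most $(1+12d)^{d^2}$ points. Passing from the net to the whole sphere loses at most $\frac12\le\frac12\sqrt{\ln d}$.
\end{proof}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Suppose that a randomized polynomial-time algorithm, given $r$ and rational matrices $0\preceq\Sigma_1,\dots,\Sigma_n\preceq I$, estimates
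\[
\max_{X\in\St(d,r)}\ \min_i\ \Tr(X^\top\Sigma_iX)
\]
to within $c\sqrt{\ln n}$, with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
Take a vertex cover instance as above, with $p$ large. Put $d=p^2$ and $r=mp$. Split $\R^d$ into $p$ coordinate blocks of size $p$, one for each vertex, and let $E_v$ project onto the block of $v$. The map $\mathcal E(A)=p^{-1}\sum_v\ip{E_v}AE_v$ is an orthogonal projection of $\Sym^d$, and $\|\mathcal E(A)\|\le\|A\|$. Sample the $G_i$, and assume that the event of Lemma~\ref{lem:gluskin} occurs. Our instance consists of the matrices
\[
C_i=\frac{G_i-\mathcal E(G_i)}{12\sqrt d}\quad(1\le i\le d^3),\qquad C_{uv}=\frac1mI-E_u-E_v\quad(uv\text{ an edge}).
\]
There are $n\le d^4$ of them, with $\|C_i\|\le\frac12$ and $\|C_{uv}\|\le1$.

For a projection $P$ of rank $r$, put $x_v=\ip{E_v}P/p\in[0,1]$. Then $\sum_vx_v=m$, and
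\[
\ip{C_i}P=\frac{\ip{G_i}{P-\mathcal E(P)}}{12\sqrt d},\qquad \ip{C_{uv}}P=p(1-x_u-x_v),\qquad \|P-\mathcal E(P)\|_F^2=p\sum_vx_v(1-x_v).
\]
If the graph has a vertex cover of size $m$, let $P$ be the sum of the $E_v$ over the cover. This shows that $v_P\le0$.

Conversely, let $\kappa=\sqrt{\gamma_0}/42$, and suppose that all these inner products are at most $\kappa\sqrt{\ln d}$ for some $P$. Lemma~\ref{lem:gluskin} gives $\|P-\mathcal E(P)\|_F\le24\kappa\sqrt d$, that is,
\[
\sum_vx_v(1-x_v)\le576\kappa^2p .
\]
For large $p$, the edge constraints give $x_u+x_v\ge2/3$. Hence $\{v\mid x_v\ge1/3\}$ is a vertex cover. Since $t+3t(1-t)\ge1$ for $t\in[1/3,1]$, its size is at most
\[
\sum_v\big(x_v+3x_v(1-x_v)\big)\le m+1728\kappa^2p<m+\gamma_0p .
\]
So $v_P>\kappa\sqrt{\ln d}$ in the second case of the vertex cover problem.

The entries of the $C_i$ only need to be sampled as rationals with accuracy $d^{-3}$. This changes $v_P$ by $o(1)$ and keeps all norms at most $1$. For each matrix $C$ of the instance, put $\Sigma=(I-C)/2$. Then $0\preceq\Sigma\preceq I$, and the fair PCA value is $(r-v_P)/2$. The assumed algorithm therefore estimates $v_P$ to within $2c\sqrt{\ln n}\le4c\sqrt{\ln d}$. For $c=\kappa/10$, this separates the two cases with probability at least $2/3-o(1)$.
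\end{proof}

\subsection{The effect of a sparsity penalty}\label{sec:sparse}

The fair sparse PCA model in \cite{XL} adds $\mu\|X\|_1=\mu\sum_{j,l}|X_{jl}|$ to the objective. A large penalty confines $X$ to the neighborhood of a finite set, where the rotations made by ROR-G are no longer available. The classical Hadamard lower bound from discrepancy theory then applies.

\begin{proposition}\label{prop:sparse}
Let $d=2r$ be a power of two, and let $n=2(d-1)$. There are $C_1,\dots,C_n$ of spread $1$ such that, for all sufficiently large $\mu$, the objective $\sum_iy_i\Tr(X^\top C_iX)+\mu\|X\|_1$ on $\St(d,r)\times\Delta_n$ has duality gap at least $\sqrt{n/32}$.
\end{proposition}

\begin{proof}
Let $h_1,\dots,h_{d-1}$ be the nonconstant rows of a Sylvester--Hadamard matrix, and take the matrices $\pm\frac12\diag(h_i)$. We have $\|X\|_1\ge r$ on $\St(d,r)$, with equality exactly when the columns of $X$ are signed coordinate vectors. For each $y$, the average of $\ip{C(y)}P$ over all coordinate projections $P$ of rank $r$ is $\frac12\Tr C(y)=0$. So the dual value is at most $\mu r$.

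If $x\in\{0,1\}^d$ is the diagonal of such a projection, then
\[
\sum_i(h_i^\top x)^2=d\,\|x-\tfrac12\mathbf 1\|^2=d^2/4 .
\]
Hence $\max_i\frac12|h_i^\top x|>\sqrt d/4$. As $\mu\to\infty$, every limit point of primal minimizers satisfies $\|X\|_1=r$. By compactness, the primal value exceeds $\mu r+\sqrt d/4$ for all large $\mu$. Finally, $\sqrt d/4\ge\sqrt{n/32}$.
\end{proof}

The same computation shows that every rounding of $Z=\frac12I$ to a coordinate projection has error at least $\sqrt{n/32}$ on this instance. ROR-G, which changes the eigenbasis as it proceeds, has error at most $\sqrt{12\ln n}$.

\end{document}
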